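# Instance-optimal coalition structure generation with a fixed number of hidden player types

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal coalition structure can be computed in polynomial time when the players fall into a fixed number $k$ of known types, but finding the types can take exponentially many value queries. We determine, game by game, what value queries can achieve when $k$ is fixed and the types are hidden. Our main result is a single deterministic algorithm that runs in time polynomial in the number $n$ of players and a parameter $T$. On every game with at most $k$ types, it attains any social welfare that a randomized algorithm with $T$ queries attains with probability $1/2$, even if that algorithm has unlimited computing power and knows the whole game except for the names of the players. A randomized version makes $O((T+n^2)n^{k-1})$ queries, which is optimal for $n^2\le T\le 2^{cn}$, where $c>0$ depends on $k$. We also give a min–max formula for the number of queries needed to reach a given welfare in a given game with at most $k$ types. It is tight up to a factor depending only on $k$ and an additive $O(n^3)$.

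## 1 Introduction

A basic task in multiagent systems is to divide $n$ agents into teams of maximum total value. This is the *coalition structure generation problem*, OptCS; see [15] for a survey. When the values come from an oracle, the general problem needs exponentially many queries. Large populations, however, often contain only a few kinds of agents, and Shrot, Aumann and Kraus [16] proposed the number of *player types* as a parameter. Aziz and de Keijzer [3] and Ueda et al. [18] showed that OptCS takes $O(n^{2k})$ steps if there are $k$ types and the type of every player is given. For weighted voting games, recent work on bin packing and bin covering gives algorithms that are fixed-parameter tractable in the number of distinct weights [10, 11].

All of these algorithms read the types from their input. Aziz and de Keijzer asked whether the types can be computed instead, and proved that this takes $\Omega(2^n/\sqrt n)$ queries even for $k=2$. Greco et al. [8] proved hardness results for compactly represented games with unknown types. These bounds concern particular hard games. They do not say which games are hard, or how much welfare can be obtained efficiently in the others.

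We answer both questions for every fixed $k$ in the value-query model. As a benchmark, we use the best algorithm designed for the single game at hand. That algorithm knows the complete valuation function $v$, except that the players have been renamed at random. Let $\mathrm{OPT}_T(v)$ be the highest welfare that such an algorithm reaches with probability at least $1/2$ using $T$ queries.

**Contribution.** The following results hold for games with at most $k$ types. The algorithms do not require monotonicity.

Our main result (Theorem 5) is a deterministic algorithm that is given only $n$, $k$, $T$ and the oracle, runs in time $(nT)^{O(k^4)}$, and always attains welfare at least $\mathrm{OPT}_T(v)$. Consider any class of such games that is closed under renaming, with $k$ fixed. If polynomially many randomized or quantum queries suffice to solve or approximate OptCS on the class, then this one algorithm does so in deterministic polynomial time (Corollary 1).

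A randomized version attains $\mathrm{OPT}_T(v)$ with $O_k((T+n^2)n^{k-1})$ queries (Theorem 1). For $n^2\le T\le 2^{c_kn}$, no algorithm with this guarantee uses asymptotically fewer queries, even on monotonic games (Theorem 3).

We also determine the query complexity of each individual game (Theorem 2). Up to a factor depending on $k$ and an additive $O_k(n^3)$, the number of queries needed for welfare $w$ is the reciprocal of the distance to the nearest *decoy*. A decoy is a game in which some types may have been merged and welfare $w$ is unattainable.

Several ingredients come from earlier work. Comparing against algorithms that know the input up to renaming is the notion of instance optimality in [1, 9]. Lemma 1 is the standard argument of hiding a game behind a more symmetric one, used for example in [3, 12, 19]. Theorem 2 shows that, for a fixed number of types, this argument gives essentially the right bound on every instance. Refining a hypothesis by counterexamples, and finding those by sampling, follows Angluin [2]. Testing partial symmetry was studied in [6].

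The deterministic algorithm needs an explicit family of sets that realizes every likely vector of intersection sizes with $k$ unknown classes (Theorem 4). Polynomial-size hitting sets were known for one halfspace [14] and for one exact count [5]. The generator of [7] handles several counts at slightly superpolynomial size. Our construction uses the bucketing idea of [14], and extends the interpolation step of [5] to several counts by means of a fair division theorem [17].

## 2 Preliminaries

Throughout, $n,k\ge 2$ and $T\ge1$ are integers. The constants in $O_k$ and $\Omega_k$ depend only on $k$. A query returns the exact value of a coalition, and values can be added and compared in one step.

### 2.1 Coalitional games and player types

**Definition 1 (Games and coalition structures).** A *game* on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. A *coalition structure* is a partition $\pi$ of $N$. Its *welfare* is $v(\pi)=\sum_{S\in\pi}v(S)$, and the maximum welfare is $\mathrm{OPT}(v)$.

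**Definition 2 (Types and coarsenings).** For a permutation $\sigma$ of $N$, the *renaming* $v^\sigma$ is the game $v^\sigma(S)=v(\sigma(S))$. Players $i$ and $j$ have the same *type* if $v^{(i\,j)}=v$. This is an equivalence relation, and its classes form the *type partition*. A *coarsening* for $v$ is a partition of $N$ whose blocks are unions of types.

**Definition 3 (Slices and distance).** Let $P=(B_1,\dots,B_m)$ be a partition of $N$. The *profile* of a coalition $S$ is $(|S\cap B_1|,\dots,|S\cap B_m|)$. A *$P$-slice* consists of all coalitions with a given profile, so there are at most $(n+1)^m$ slices. A *$P$-game* is a game that is constant on every $P$-slice. The *distance* from a $P$-game $g$ to a game $v$ is
$$d_P(g,v)=\max_{P\text{-slices }\mathcal S}\ \frac{|\{S\in\mathcal S: g(S)\ne v(S)\}|}{|\mathcal S|}.$$

We use the following result of Aziz and de Keijzer [3, Theorem 1]. Given $P$ and the value of a $P$-game on each slice, an optimal coalition structure for that game can be computed in time $n^{O(|P|)}$.

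### 2.2 Problem definition

**Definition 4 (Query complexity of a game).** Let $v$ be a game and $w\le\mathrm{OPT}(v)$. Consider randomized adaptive algorithms that may depend on $v$ and $w$, have unlimited computing power, and receive the oracle $v^\sigma$ for a uniformly random permutation $\sigma$. Let $Q_w(v)$ be the least worst-case number of queries with which such an algorithm outputs, with probability at least $1/2$, a structure $\pi$ satisfying $v^\sigma(\pi)\ge w$. Put
$$\mathrm{OPT}_T(v)=\max\{w\le\mathrm{OPT}(v): Q_w(v)\le T\}.$$

Our problem is to attain welfare at least $\mathrm{OPT}_T(v)$, given only $n$, $k$, $T$ and an oracle for a game $v$ with at most $k$ types.

## 3 Games with hidden player types

### 3.1 A general algorithm

We first show that a nearby $P$-game limits what any algorithm can do.

**Lemma 1.** *Let $g$ be a $P$-game and $\delta=d_P(g,v)$. An algorithm making $T$ queries to a uniformly random renaming of $v$ attains welfare greater than $\mathrm{OPT}(g)$ with probability at most $(T+n)\delta$. For a quantum algorithm, the probability is at most $n\delta+2T\sqrt\delta$.*

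*Proof.* Write $\sigma=\tau\circ\rho$, where $\rho$ is a uniform permutation and $\tau$ is an independent permutation, uniform among those that map each block of $P$ to itself. Fix $\rho$. For a fixed coalition $S$, the set $\tau(\rho(S))$ is uniform in the slice of $\rho(S)$. Hence
$$\Pr_\tau[v^\sigma(S)\ne g^\rho(S)]\le\delta. \tag{1}$$

Fix the coins of a classical algorithm and run it on $g^\rho$. We may assume that on every oracle it stops after at most $T$ queries and outputs a structure. Its queries and output coalitions are at most $T+n$ sets that do not depend on $\tau$. By (1), the games $v^\sigma$ and $g^\rho$ agree on all these sets except with probability $(T+n)\delta$. When they agree, the run on $v^\sigma$ is identical and has welfare at most $\mathrm{OPT}(g)$.

For a quantum algorithm, let $q_t$ be the squared amplitude that the $t$-th query of the run on $g^\rho$ places on coalitions where the two oracles differ. The hybrid argument of [4] states that the final states of the two runs are at distance at most $2\sum_t\sqrt{q_t}$. By (1), this has expectation at most $2T\sqrt\delta$. The probability of any measurement event changes by at most this distance. Finally, the output of the run on $g^\rho$ contains a coalition where the oracles differ with probability at most $n\delta$. ∎

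It therefore suffices to find a nearby $P$-game, even if $P$ is not the type partition. We maintain a graph $\Gamma$ on $N$, initially complete, and delete only edges that join players of different types. The components of $\Gamma$ then always form a coarsening $P$. A *conflict* is a pair of coalitions in the same $P$-slice with different values.

**Lemma 2.** *Given a conflict, one can deterministically delete edges between players of different types until $\Gamma$ has more components. All applications of this procedure together take $O(n^3)$ queries and polynomial time.*

*Proof.* One coalition of the conflict can be turned into the other by at most $n/2$ exchanges within blocks. By querying the intermediate coalitions, we find a coalition $X$ and players $i,j$ in one block with $v(X)\neq v((i\,j)X)$. Let $i=u_0,\dots,u_r=j$ be a path in $\Gamma$. Then
$$(i\,j)=(u_0\,u_1)\cdots(u_{r-2}\,u_{r-1})\,(u_{r-1}\,u_r)\,(u_{r-2}\,u_{r-1})\cdots(u_0\,u_1).$$
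Apply these $2r-1$ transpositions to $X$ in turn, querying after each. One of them changes the value, so its two players have different types, and we delete their edge. This takes $O(n)$ queries. While the components are unchanged, the same conflict can be used again. At most $\binom n2$ edges are ever deleted. ∎

**Algorithm Refine.** The input is $n$, $k$, an integer precision $h\ge1$ and the oracle. Start with the complete graph $\Gamma$ and repeat the following round.

1. Let $P$ consist of the components of $\Gamma$. Query one representative of each $P$-slice, and let $g$ be the $P$-game with these values.
2. Compute an optimal structure $\pi$ for $g$, and query its coalitions.
3. If $|P|<k$, query every member of a *test family* for $P$, to be specified.
4. If all answers in steps 2 and 3 agree with $g$, output $\pi$. Otherwise, a disagreeing coalition and the representative of its slice form a conflict. Apply Lemma 2.

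Call a run *accurate* if $d_P(g,v)<1/h$ in its last round.

**Lemma 3.** *On a game with at most $k$ types, Refine stops within $k$ rounds, and its output satisfies $v(\pi)=\mathrm{OPT}(g)$. If $|P|=k$, then $g=v$. An accurate run with $h=2(T+n)$ satisfies $v(\pi)\ge\mathrm{OPT}_T(v)$.*

*Proof.* Every round but the last increases $|P|$, and a coarsening has at most $k$ blocks. One with $k$ blocks is the type partition, in which case $g=v$. Step 4 ensures that $v(\pi)=g(\pi)=\mathrm{OPT}(g)$. If the run is accurate and $h=2(T+n)$, then by Lemma 1 every $T$-query algorithm exceeds $\mathrm{OPT}(g)$ with probability less than $1/2$. Thus $\mathrm{OPT}_T(v)\le\mathrm{OPT}(g)$. ∎

**Theorem 1.** *There is a randomized algorithm that, given $n$, $k$, $T$ and an oracle for a game $v$ with at most $k$ types, attains welfare at least $\mathrm{OPT}_T(v)$ with probability at least $2/3$. It makes $O_k((T+n^2)n^{k-1})$ queries and runs in time $Tn^{O(k)}$.*

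*Proof.* Run Refine with $h=2(T+n)$. As the test family, draw $\lceil h\ln(3k)\rceil$ independent uniform members of every $P$-slice. If $d_P(g,v)\ge1/h$ in some round, then $|P|<k$, and all samples agree with $g$ with probability at most $1/(3k)$. The run is therefore accurate with probability at least $2/3$, and Lemma 3 applies.

Sampling occurs only when there are at most $(n+1)^{k-1}$ slices. The number of queries is thus $O_k(hn^{k-1}+n^k+n^3)$, which is within the stated bound. Step 2 takes time $n^{O(k)}$. ∎

### 3.2 Difficulty of individual games

We next show that Lemma 1 accounts for all the difficulty of a game with few types.

**Definition 5 (Decoys).** Let $w\le\mathrm{OPT}(v)$. A *decoy* is a pair $(P,g)$ in which $P$ is a coarsening for $v$ and $g$ is a $P$-game with $\mathrm{OPT}(g)<w$. Put
$$H_w(v)=\Big(\min_{\text{decoys }(P,g)}d_P(g,v)\Big)^{-1}.$$

Decoys exist, since $g$ may take very negative values. Their distances are positive and take finitely many values. Hence $1\le H_w(v)<\infty$.

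Let $g_P$ be a $P$-game that assigns to each slice a most frequent value of $v$ on that slice. A decoy at distance less than $1/2$ must have $g=g_P$. So whenever $H_w(v)>2$, it is determined by the at most $k^k$ games $g_P$. For fixed $k$, it can then be computed in polynomial time from the sizes of the types and the values of $v$ on their profiles.

**Theorem 2.** *For every game $v$ with at most $k$ types and every $w\le\mathrm{OPT}(v)$,*
$$\tfrac12H_w(v)-n\ \le\ Q_w(v)\ \le\ k^{O(k)}\,(H_w(v)+n)+O(n^3).$$

*Proof.* Write $H=H_w(v)$. Lemma 1, applied to a nearest decoy, gives $(Q_w(v)+n)/H\ge1/2$. This is the lower bound.

For the upper bound we describe an algorithm that knows $v$ and queries $v^\sigma$. It maintains the graph $\Gamma$ for $v^\sigma$, with components $P=(B_1,\dots,B_m)$. The ordered partition $\sigma(P)$ is one of at most $k^k$ ordered coarsenings for $v$ with $m$ blocks. In each round, the algorithm tries every such coarsening $P'$ with the same block sizes as $P$. It identifies $P$-slices and $P'$-slices that have the same profile, and selects a coalition $X$ as follows.

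- If $\mathrm{OPT}(g_{P'})<w$, then $(P',g_{P'})$ is a decoy. On some $P'$-slice, every value of $v$ therefore has frequency at most $1-1/H$. Query any member $X$ of the corresponding $P$-slice.
- If $\mathrm{OPT}(g_{P'})\ge w$, form a structure whose $P$-profiles are the $P'$-profiles of an optimal structure for $g_{P'}$, and query its coalitions. If its welfare is at least $w$, output it. Otherwise let $X$ be one of its coalitions whose value differs from the one predicted by $g_{P'}$.

The algorithm then queries $\lceil 2H\ln(2k)\rceil$ independent uniform members of the slice of $X$. If it finds a conflict, it applies Lemma 2 and starts a new round. If no $P'$ yields an output or a conflict, it gives up.

Consider the correct guess $P'=\sigma(P)$, and suppose that it yields no output. Corresponding slices have the same distribution of values. In the first case, a sample differs in value from $X$ with probability at least $1/H$. In the second case, the value of $X$ differs from a most frequent value, so this probability is at least $1/2$. Both are at least $1/(2H)$, so the algorithm gives up in a given round with probability at most $1/(2k)$.

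There are at most $k$ rounds, so the algorithm succeeds with probability at least $1/2$. It makes at most $k^{k+1}(n+\lceil2H\ln(2k)\rceil)+O(n^3)$ queries. ∎

**Example.** Let $4$ divide $n$, let $|C|=n/2$, and let $1\le\Delta\le n/4$ be an integer. Give $S$ value $1$ if $|S|>n/2$, or if $|S|=n/2$ and $\big||S\cap C|-n/4\big|\ge\Delta$. Give it value $0$ otherwise. This simple game has two types and optimal welfare $2$.

Let $\theta$ be the fraction of winning coalitions among those of size $n/2$, and suppose that $\theta\le1/2$. The strict majority game is then a nearest decoy for $w=2$, so $H_2(v)=1/\theta$. Standard hypergeometric estimates give
$$(n+1)^{-2}e^{-16\Delta^2/n}\le\theta\le2e^{-4\Delta^2/n}.$$
An optimal structure can thus be found with polynomially many queries exactly when $\Delta=O(\sqrt{n\log n})$. The case $\Delta=n/4$ is a variant of the hard game of [3], and it needs $\Theta(2^n/\sqrt n)$ queries.

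### 3.3 Difficulty of not knowing the game

The factor $n^{k-1}$ in Theorem 1 cannot be avoided by an algorithm that must handle all games.

**Theorem 3.** *Fix $k\ge2$. Let $n$ be sufficiently large, $r=\lfloor n/(k-1)\rfloor$, and $n^2\le T\le(3/2)^{r/12}$. Suppose that a randomized algorithm attains welfare at least $\mathrm{OPT}_T(v)$ with probability at least $2/3$ on every monotonic $n$-player game $v$ with at most $k$ types. Then it makes $\Omega_k(Tn^{k-1})$ queries in the worst case.*

*Proof.* Fix a partition $P=(B_1,\dots,B_{k-1})$ with $|B_1|=r$ and all $|B_j|\ge r$. Let $v_0(S)=\sum_j j\,|S\cap B_j|$. Let $A$ be the set of profiles $a$ with $r/3\le a_j\le2r/3$ for all $j$. Then $|A|=\Omega_k(n^{k-1})$.

A uniform coalition of profile $a$ contains a given $c$-subset of $B_1$ with probability
$$p_a(c)=\prod_{i=0}^{c-1}\frac{a_1-i}{r-i}.$$
The factors are at most $2/3$, and those with $i\le r/12$ are at least $1/4$. Let $c_a$ be the largest $c$ with $p_a(c)\ge2/T$. Then $c_a\le r/12$, and so $2/T\le p_a(c_a)<8/T$.

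For $a\in A$ and a $c_a$-subset $C$ of $B_1$, call a coalition *special* if it has profile $a$ and contains $C$. Let $v_{a,C}$ equal $v_0+1$ on special coalitions and $v_0$ on the others. This game is monotonic and has at most $k$ types. The welfare of a structure is $v_0(N)$ plus its number of special coalitions.

An algorithm designed for $v_{a,C}$ can identify the blocks of $P$ by querying the singletons. It can then sample $T-n\ge T/2$ coalitions of profile $a$, and it finds a special one with probability at least $1-1/e$. Thus $\mathrm{OPT}_T(v_{a,C})\ge v_0(N)+1$.

Now choose $a$ and then $C$ uniformly at random. Any fixed coalition is special with probability at most $8/(T|A|)$. Fix the coins of a $q$-query algorithm and run it on $v_0$. It can succeed on $v_{a,C}$ only if one of the at most $q+n$ coalitions queried or output in this run is special. Hence $8(q+n)/(T|A|)\ge2/3$. ∎

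## 4 A deterministic algorithm

To remove the randomness from Refine, we need a test family that meets every likely profile of the unknown types. The profile must be met exactly, since the values at neighbouring profiles may be unrelated. We first obtain profiles as averages over small families of sets, and then turn the averages into single sets.

### 4.1 Small families with large convex hulls

Let $U$ be an ordered set with $|U|\le n$. We identify its subsets with their indicator vectors. A vector $x$ lies in the convex hull of a family exactly when some random member of the family contains each $u$ with probability $x_u$. A family has *cost* $c$ if it can be listed deterministically in time $2^{O(c)}n^{O(1)}$.

We use two standard constructions. First, polynomials of degree at most $3$ over a finite field give a 4-wise independent family of functions $U\to\{0,1\}^d$ that can be listed in time $(2^dn)^{O(1)}$. Second, in time $2^{O(z)}n^{O(1)}$ one can list a *perfect hash family* of functions $U\to\{1,\dots,z\}$, meaning that every set of at most $z$ elements is mapped injectively by some member [13].

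**Lemma 4.** *For integers $z,d\ge1$ there is a family of cost $zd$ whose convex hull contains every $x\in[0,1]^U$ that equals $2^{-d}$ outside a set of at most $z$ coordinates.*

*Proof.* Take all sets $\{u:\varphi(u)=a_{\psi(u)}\}$, where $\varphi:U\to\{0,1\}^d$ is from the 4-wise independent family, $\psi$ is from the perfect hash family, and $a_1,\dots,a_z\in\{0,1\}^d$.

Let $Z$ be the set of exceptional coordinates of $x$. Fix $\psi$ injective on $Z$ and choose $\varphi$ at random. For $u\in Z$, independently of $\varphi$, let $e_u$ be zero with probability $x_u$ and a fixed nonzero vector otherwise. Put $a_{\psi(u)}=\varphi(u)\oplus e_u$, and set the remaining $a_j$ to zero. Each $u\in Z$ is included with probability $x_u$. By pairwise independence, every other element is included with probability $2^{-d}$. ∎

**Lemma 5.** *For $R$ a power of two, there is a family of cost $R$ whose convex hull contains every $x\in[\frac14,\frac34]^U$ with $\sum_u(x_u-\frac12)^2\le R/16$.*

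*Proof.* We pass to sign vectors by the map $x\mapsto2x-1$. Let $u\mapsto(\psi(u),\varepsilon_u)\in\{1,\dots,R\}\times\{\pm1\}$ range over a 4-wise independent family. Take all vectors $(a_{\psi(u)}\varepsilon_u)_{u\in U}$ with $a\in\{\pm1\}^R$, and let $K$ be their convex hull. We must show that $\frac12M\subseteq K$, where
$$M=\{y\in\mathbb R^U:\|y\|_\infty\le1,\ \|y\|_2^2\le R\}.$$

Fix $y\in M$ and choose $(\psi,\varepsilon)$ at random. Put $\xi_{uj}=\varepsilon_u\mathbf 1[\psi(u)=j]$ and $Y_j=\sum_uy_u\xi_{uj}$. By 4-wise independence,
$$\mathbb E[\xi_{uj}Y_j]=\frac{y_u}R,\qquad \mathbb E[\xi_{uj}^2Y_j^2]\le\frac{y_u^2}R+\frac{\|y\|_2^2}{R^2}\le\frac2R,\qquad \mathbb E[Y_j^4]\le\frac{\sum_uy_u^4}R+\frac{3\|y\|_2^4}{R^2}\le4 .$$

Let $\bar Y_j$ be the point of $[-1,1]$ nearest to $Y_j$, and let $X_j=Y_j-\bar Y_j$. Then $|X_j|\le Y_j^2/4$. The vector $(\bar Y_{\psi(u)}\varepsilon_u)_u$ always lies in $K$, so its expectation $y'$ does too. The error $e=y-y'$ satisfies
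$$e_u=\sum_{j=1}^R\mathbb E[\xi_{uj}X_j].$$

It follows that $|e_u|\le\frac14\sum_j\mathbb E[\xi_{uj}^2Y_j^2]\le\frac12$. For fixed $j$, the variables $\sqrt R\,\xi_{uj}$ are orthonormal, so Bessel's inequality gives
$$\sum_u\big(\mathbb E[\xi_{uj}X_j]\big)^2\le\frac{\mathbb E[X_j^2]}R\le\frac{\mathbb E[Y_j^4]}{16R}\le\frac1{4R}.$$
The triangle inequality over $j$ yields $\|e\|_2\le\sqrt R/2$. Hence $e\in\frac12M$.

We have shown that $M\subseteq K+\frac12M$. By iteration, every $y\in M$ equals $\sum_{t\ge0}2^{-t}y^{(t)}$ with all $y^{(t)}\in K$. Since $K$ is closed and convex, $y/2\in K$. ∎

The next lemma is a convex hull counterpart of the theorem of Rabani and Shpilka [14].

**Lemma 6.** *For every integer $L\ge1$ there is a family of cost $L$ whose convex hull contains every $x\in[0,1]^U$ with $\sum_u(x_u-\frac12)^2\le L$.*

*Proof.* Take all sets $(A\cap B)\cup(C\setminus A)$. Here $A$ and $B$ come from Lemma 4 with $z=64L$ and $d=1$, and $C$ comes from Lemma 5 with $64L\le R<128L$.

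Given $x$, let $Z=\{u:|x_u-\frac12|>\frac18\}$, so that $|Z|\le64L$. By the two lemmas, we can choose $A,B,C$ independently with the following inclusion probabilities.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $u\in Z$ | $1$ | $x_u$ | $1/2$ |
| $u\notin Z$ | $1/2$ | $1/2$ | $2x_u-1/2$ |

In both rows, $u$ belongs to $(A\cap B)\cup(C\setminus A)$ with probability $x_u$. ∎

### 4.2 Meeting profiles exactly

We use the following theorem of Stromquist and Woodall [17]. Given $m$ finite non-atomic measures on an interval and $\lambda\in[0,1]$, some union of at most $m$ subintervals carries exactly a $\lambda$ fraction of each measure.

**Lemma 7.** *From a family $\mathcal F$ of subsets of $U$, one can list in time $|\mathcal F|^{k+1}n^{O(k^2)}$ a family $\mathcal F^*$ of subsets of $U$ with the following property. Let $U_1,\dots,U_k$ partition $U$, with empty classes allowed, and let $x$ lie in the convex hull of $\mathcal F$. Let $b$ be an integer vector with $0\le b_i\le|U_i|$ and $|b_i-\sum_{u\in U_i}x_u|\le1$ for all $i$. Then some member of $\mathcal F^*$ has profile $b$.*

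*Proof.* A *splice* of $F$ and $F'$ is a set $(F\cap I)\cup(F'\setminus I)$, where $I$ is a union of at most $2k$ intervals of $U$. Let $\mathcal F^*$ consist of all sets obtained by starting from a member of $\mathcal F$, splicing in $k$ further members one at a time, and then adding or removing at most $5k^2$ elements. It can be listed in the stated time.

Write $\operatorname{pr}(F)$ for the profile of $F$. We claim that for all $F,F'\subseteq U$ and $\lambda\in[0,1]$, some splice has a profile within $\ell_1$-distance $4k$ of $\lambda\operatorname{pr}(F)+(1-\lambda)\operatorname{pr}(F')$.

Represent the elements of $U$ by consecutive unit segments. Apply the Stromquist–Woodall theorem to the $2k$ measures given by length within $F\cap U_i$ and length within $F'\cap U_i$. We obtain a union $J$ of at most $2k$ disjoint intervals. Taking $F$ on $J$ and $F'$ off $J$ gives exactly the desired fractional profile. Let $I$ consist of the elements whose segments lie wholly in $J$. At most $4k$ segments are cut by $J$, and each changes one coordinate by at most $1$. This proves the claim.

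By Carathéodory's theorem, $(\sum_{u\in U_i}x_u)_i$ is a convex combination of the profiles of $k+1$ members of $\mathcal F$. Applying the claim $k$ times gives a set whose profile is within $\ell_1$-distance $4k^2$ of this point, and hence within $4k^2+k\le5k^2$ of $b$. Adding and removing elements now gives exactly $b$. ∎

**Theorem 4.** *Given $U$ with $|U|\le n$ and integers $k$, $h\ge1$ and $0\le s\le|U|$, one can list deterministically, in time $h^{O(k^2)}n^{O(k^3)}$, a family of $s$-subsets of $U$ with the following property. For every partition of $U$ into at most $k$ classes, every profile shared by at least a $1/h$ fraction of the $s$-subsets of $U$ is the profile of a member of the family.*

*Proof.* By taking complements we may assume $s\le|U|/2$, and the case $s=0$ is trivial. Put $p=s/|U|\in[1/n,1/2]$ and $L=\lceil\ln(h(n+1))\rceil$.

*The construction.* For $W\subseteq U$, let $\mathcal G(W)$ consist of:

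- the set $W$ itself;
- the families of Lemma 4 on $W$, for all $z,d$ with $zd\le6L$;
- the family of Lemma 6 on $W$, with parameter $4L+k$.

A *step* leads from $W$ to any member of the family $\mathcal G(W)^*$ given by Lemma 7 on the ground set $W$. The steps from $W$ can be listed in time $h^{O(k)}n^{O(k^2)}$. We output all $s$-sets that can be reached from $U$ in at most $k+2$ steps. This meets the time bound.

*Likely profiles.* Fix a partition into nonempty classes $U_i$ of sizes $n_i$, and a profile $b$ of frequency at least $1/h$. Put $\beta_i=b_i/n_i$, and let $D(\beta\|p)$ denote binary relative entropy with natural logarithms.

Include each element of $U$ independently with probability $p$. The most likely size of the resulting set is $s$, so it has profile $b$ with probability at least $1/(h(n+1))$. On the other hand, it meets $U_i$ in exactly $b_i$ elements with probability at most $e^{-n_iD(\beta_i\|p)}$. Therefore
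$$\sum_in_iD(\beta_i\|p)\le L.$$

We have $D(\beta\|p)\ge\phi(\beta):=\beta\ln(\beta/p)-\beta+p$. Since $\phi(p)=\phi'(p)=0$ and $\phi''(\beta)=1/\beta$, we get $\phi(\beta)\ge(\beta-p)^2/(4p)$ for $\beta\le2p$. For $t=\beta/p\ge2$, the ratio $(1-1/t)/\log_2t$ is at most $1/2$. So in that range $\phi(\beta)\ge(\ln2-\frac12)\beta\log_2t\ge\frac16\beta\log_2t$.

Order the classes by decreasing $\beta_i$, and let $r\ge0$ be the number with $\beta_i>2p$. We conclude that
$$\sum_{i\le r}b_i\log_2\frac{\beta_i}p\le6L,\qquad\sum_{i>r}\frac{n_i(\beta_i-p)^2}p\le4L. \tag{2}$$

*Thinning the ground set.* Put $t_0=1$, $t_j=\beta_j$ for $1\le j\le r$, and $t_{r+1}=2p$. We construct sets $U=W_0\supseteq W_1\supseteq\dots\supseteq W_{r+1}$, each one step from the previous one, with
$$|W_j\cap U_i|=\lceil\max(\beta_i,t_j)\,n_i\rceil. \tag{3}$$

Suppose that $W_j$ has been constructed, with $j\le r$. Classes $i\le j$ must keep their $b_i$ elements. Classes $i>j$ must shrink from $\lceil t_jn_i\rceil$ to $\lceil t_{j+1}n_i\rceil$ elements. Put
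$$Z=W_j\cap(U_1\cup\dots\cup U_j),\qquad\eta=t_{j+1}/t_j,\qquad z=\max(1,|Z|),\qquad d=1+\lfloor\log_2(1/\eta)\rfloor.$$

If $Z$ is empty, then $zd\le\log_2n\le6L$, since $\eta\ge2/n$. Otherwise, for each $i\le j$ we have $d\le1+\log_2(\beta_i/(2p))=\log_2(\beta_i/p)$, and (2) gives $zd\le6L$.

Let $x\in[0,1]^{W_j}$ equal $1$ on $Z$ and $\eta$ elsewhere. Since $2^{-d}\le\eta\le1$, it is a convex combination of the all-ones vector and a vector covered by Lemma 4. So it lies in the convex hull of $\mathcal G(W_j)$. Its sum over class $i\le j$ is $b_i$. Its sum over class $i>j$ is $\eta\lceil t_jn_i\rceil$, which is within $1$ of $\lceil t_{j+1}n_i\rceil$. Lemma 7 therefore supplies $W_{j+1}$ satisfying (3).

*The last step.* On $W_{r+1}$, let $x$ equal $1$ on the classes $i\le r$ and $\beta_i/(2p)$ on class $i>r$. Its sum over class $i$ is within $1$ of $b_i$. By (2) and (3),
$$\sum_u\Big(x_u-\frac12\Big)^2\le\sum_{i\le r}\frac{b_i}4+\sum_{i>r}(2pn_i+1)\frac{(\beta_i-p)^2}{4p^2}\le\frac{3L}2+2L+\frac k4\le4L+k.$$
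By Lemma 6, $x$ lies in the convex hull of $\mathcal G(W_{r+1})$. By Lemma 7, one more step reaches a set of profile $b$. We have used $r+2\le k+2$ steps. ∎

We can now prove the main result.

**Theorem 5.** *There is a deterministic algorithm that, given $n$, $k$, $T$ and an oracle for a game $v$ with at most $k$ types, computes in time $(nT)^{O(k^4)}$ a coalition structure of welfare at least $\mathrm{OPT}_T(v)$.*

*Proof.* We give a test family with which Refine is accurate for any precision $h$ and runs in time $(nh)^{O(k^4)}$. The theorem then follows from Lemma 3.

Put $h'=h(n+1)^k$. For each block $B$ of $P$, collect the families of Theorem 4 for $U=B$, parameter $h'$ and all sizes $s$. The test family consists of all unions of one collected set from each block. There are fewer than $k$ blocks, so it can be listed in time $(nh)^{O(k^4)}$.

Suppose that $d_P(g,v)\ge1/h$ in some round. Then $|P|<k$ by Lemma 3, so step 3 is executed. Take a $P$-slice on which $g$ and $v$ disagree with frequency at least $1/h$. It is a union of at most $(n+1)^k$ slices of the type partition, and $v$ is constant on each of these. So some slice $\mathcal S$ of the type partition consists entirely of disagreements and makes up at least a $1/h'$ fraction of the $P$-slice.

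This fraction is a product over the blocks $B$. The factor for $B$ is the probability that a uniform subset of $B$ of the prescribed size has the prescribed numbers of players of each type in $B$. Every factor is at most $1$, and hence at least $1/h'$. By Theorem 4, each block has a collected set with these numbers. Their union lies in $\mathcal S$ and is tested, so this round is not the last. ∎

### 4.3 Applications of Theorem 5

**Corollary 1.** *Fix $k$. Let $\mathcal C$ be a class of games with at most $k$ types that is closed under renaming, and let $\alpha=\alpha(n)\ge1$. The following are equivalent.*

1. *A deterministic polynomial-time value-query algorithm attains welfare at least $\mathrm{OPT}(v)/\alpha$ on every $v\in\mathcal C$.*
2. *A randomized or quantum algorithm with polynomially many value queries and unlimited computation does so with probability at least $1/2$ on every $v\in\mathcal C$.*

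*When they hold, the deterministic version of Refine with polynomial precision is an algorithm as in 1.*

*Proof.* Clearly 1 implies 2. Conversely, let the polynomial $T=T(n)$ bound the number of queries in 2. Run the deterministic version of Refine with $h=64T^2+4n$. The run is accurate, so both bounds in Lemma 1 are less than $1/2$. The algorithm in 2 reaches $\mathrm{OPT}(v)/\alpha$ with probability at least $1/2$ on every renaming of $v$. Hence $\mathrm{OPT}(v)/\alpha\le\mathrm{OPT}(g)=v(\pi)$. ∎

The same method applies to questions other than OptCS, such as whether the core is empty. For these we obtain a bound on queries only.

**Corollary 2.** *Let $\mathcal C$ be as in Corollary 1. Suppose that a property of games that is invariant under renaming can be decided on $\mathcal C$ with $T$ randomized queries and error at most $1/3$. Then it can be decided on $\mathcal C$ deterministically with $(nT)^{O(k^4)}$ queries.*

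*Proof.* Run the deterministic version of Refine with $h=6T$, and let $g$ be its last game. By the coupling in the proof of Lemma 1, the acceptance probabilities of the randomized algorithm on a random renaming of $v$ and on a random renaming of $g$ differ by at most $T\,d_P(g,v)<1/6$. The second probability therefore exceeds $1/2$ exactly when $v$ has the property. It is determined without further queries. ∎

## 5 Conclusions

| Task, for games with at most $k$ types | Complexity |
|---|---|
| $\mathrm{OPT}(v)$, types known | time $n^{O(k)}$ [3, 18] |
| Welfare $w$, game known up to renaming | between $H_w(v)/2-n$ and $O_k(H_w(v)+n^3)$ queries (Th. 2) |
| $\mathrm{OPT}_T(v)$, game unknown, randomized | $O_k((T+n^2)n^{k-1})$ queries, time $Tn^{O(k)}$ (Th. 1) |
| The same task, for $n^2\le T\le2^{c_kn}$ | $\Omega_k(Tn^{k-1})$ queries (Th. 3) |
| $\mathrm{OPT}_T(v)$, game unknown, deterministic | time $(nT)^{O(k^4)}$ (Th. 5) |

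*Table 1. Coalition structure generation with value queries.*

Table 1 collects the results. With a fixed number of hidden types, an attainable welfare level is out of reach of polynomial time exactly when a more symmetric game, in which that level is unattainable, lies at superpolynomially small distance. In every other case, one deterministic algorithm reaches it in polynomial time.

We have not optimized the exponent in Theorem 5. The results also rely on exact values and on access to the game through queries. It remains open whether comparable game-by-game guarantees hold for approximately equivalent players, or against algorithms that can inspect a compact representation of the game.
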